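# WORST-CASE GMRES BOUNDS FOR CGS WITH A RANDOM RANK-ONE PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient squared method (CGS) is run in exact arithmetic with a random shadow vector and with a random rank-one update of the unit matrix as preconditioner. The update changes neither the solution nor the Krylov spaces. We prove three estimates for every real nonsingular matrix. They hold with high probability, up to a factor that is polynomial in the step number $k$, inversely proportional to the size of the update, and independent of the matrix and its dimension. First, the relative Euclidean residual is bounded by that of $2k+1$ steps of worst-case GMRES for the direct sum of two such preconditioned matrices. Second, the residual does not exceed the starting residual. Third, the pseudospectral GMRES bound of the original matrix holds, with a larger power of the resolvent norm but without loss in the convergence factor. The pseudospectrum may have any shape and need not be known. An example with uniformly bounded condition number shows that without the update the residuals of all Lanczos-type product methods can be exponentially large.

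**Key words.** conjugate gradients squared, GMRES, short recurrences, rank-one updates, pseudospectra, randomized algorithms.

**AMS subject classifications.** 65F10, 65F08, 41A21, 68W20.

## 1. Introduction.

Consider a linear system

$$Ax=b \tag{1.1}$$

with a nonsingular matrix $A\in\mathbb R^{n\times n}$. No symmetry, definiteness or diagonalizability is assumed. The residual of an approximation $x_k$ is $r_k=Ax_k-b$, and $r_0\neq0$.

The notation is as follows. Norms are Euclidean, $\kappa(A)=\|A\|\|A^{-1}\|$, and $K_m(A,y)=\operatorname{span}(y,Ay,\dots,A^my)$. The largest dimension of the spaces $K_m(A,r_0)$ is $\nu$. The set $\mathcal P_m$ consists of the complex polynomials $\Pi$ of degree at most $m$ with $\Pi(0)=1$. The letter $C$ denotes absolute constants, not always the same.

GMRES [15] minimizes $\|\Pi(A)r_0\|$ over $\mathcal P_m$. The best estimate for its relative residual that is valid for all starting residuals is the *worst-case GMRES value*

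$$\psi_m(A)=\max_{\|y\|=1}\ \min_{\Pi\in\mathcal P_m}\|\Pi(A)y\|. \tag{1.2}$$

Let $\Lambda_\varepsilon$ be the pseudospectrum consisting of the eigenvalues of $A$ and all $z$ with $\|A\|\,\|(zI-A)^{-1}\|\ge1/\varepsilon$. If its boundary has length $\ell_\varepsilon$, then [13]

$$\psi_m(A)\le\frac{\ell_\varepsilon}{2\pi\varepsilon\|A\|}\ \min_{\Pi\in\mathcal P_m}\ \max_{z\in\Lambda_\varepsilon}|\Pi(z)|. \tag{1.3}$$

The *convergence factor* of a compact set $\Omega$ is

$$\gamma(\Omega)=\inf_{m\ge1}\ \min_{\Pi\in\mathcal P_m}\ \max_{z\in\Omega}|\Pi(z)|^{1/m}.$$

Chen, Epperly, Mahoney, Meyer and Urschel [5] show that this approximation problem determines, up to a constant factor, how many products with $A$ a transpose-free algorithm needs for normal matrices with spectrum in $\Omega$. Their upper bounds are obtained with full GMRES.

The work and storage of GMRES grow from step to step. By the theorem of Faber and Manteuffel [6], exact minimization in a fixed norm by the usual short recurrences is possible only for special matrices. The biconjugate gradients (BCG), QMR [7] and Sonneveld's CGS [17] have short recurrences for all matrices. However, estimates such as those in [3, 7, 19] contain quantities produced by the Lanczos process itself, for instance the conditioning of its basis. These are not controlled in advance.

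Weiss [20] proposed to reconcile short recurrences and minimization through step-dependent matrices $Z_k$, constructed as rank-three updates of the unit matrix. Barth and Manteuffel [4] studied related variable metric methods. Weiss measures the residual in a norm defined by $Z_k$, whose properties remain unknown, so that no Euclidean estimate follows. He suggests using the low-rank updates as preconditioners, and he raises the question whether a convergence close to GMRES can be reached.

Randomization has been used in this context before. A random shadow vector almost surely prevents breakdown [10], and Sonneveld [18] compares IDR($s$) with GMRES by means of a model with many random test vectors. Sketched GMRES [14] nearly minimizes the residual, but the size of the sketch grows with the number of steps. Huckle [9] uses low-rank modifications to cure breakdowns of the Lanczos process.

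We show that a single random update of rank one gives CGS an a priori convergence theory for all matrices. The preconditioner is

$$P=I+\eta\,\frac{r_0}{\|r_0\|}\,h^T,\qquad 0<\eta\le1,$$

with a standard Gaussian vector $h$. The shadow vector is $(AP)^Tg$, with a second, independent standard Gaussian vector $g$. After $k$ steps, which take $2k$ products with $A$, the following estimates hold in exact arithmetic with probability at least $1-\delta$:

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^3}{\eta\delta^4}\ \psi_{2k+1}\begin{pmatrix}AP&0\\0&AP'\end{pmatrix}, \tag{1.4}$$

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^{3/2}}{\eta\delta^3}, \tag{1.5}$$

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^4}{\eta\delta^5\varepsilon^3}\ \gamma(\Lambda_\varepsilon)^{2k+2}\qquad\text{for all }0<\varepsilon<\frac1{\kappa(A)}. \tag{1.6}$$

Here $P'$ arises from $P$ on replacing $h$ by $h+g$. It occurs only in the analysis. The choice $\eta=1$ makes the method parameter-free.

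The factors in (1.4) and (1.5) contain no condition number and no dimension. Estimate (1.6) involves only the original matrix and requires neither convexity nor connectedness of $\Lambda_\varepsilon$. Note that (1.4) is a comparison with worst-case GMRES for a doubled matrix. We do not claim a comparison with GMRES for the same pair $A,r_0$.

The proofs use three known ideas. These are the invariance of diagonal Padé approximants under Möbius transformations [2], averaging over a rank-one coupling as in localization theory [1], and Kane's comparison of a Gaussian polynomial with its gradient [11]. The central step is an identity between the CGS residuals for $P$ and $P'$, given in theorem 4.

## 2. CGS with a Rank-One Preconditioner.

Let $u=r_0/\|r_0\|$. For $g,v\in\mathbb R^n$ put

$$P=I+uv^T,\qquad B=AP,\qquad \beta=1+v^Tu=\det P,\qquad \mu_j=g^TB^ju. \tag{2.1}$$

We have $Bu=\beta Au$, and the range of $B-A$ lies in $\operatorname{span}(Au)$. By induction,

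$$B^ju\in\beta A^ju+\operatorname{span}(Au,\dots,A^{j-1}u),\qquad j\ge1. \tag{2.2}$$

Thus $K_m(B,u)=K_m(A,u)$ for all $m$ if $\beta\neq0$.

**Definition 1.** *Let $p_k\in\mathcal P_k$ satisfy*

$$g^TB^jp_k(B)u=0,\qquad j=1,\dots,k. \tag{2.3}$$

*The CGS approximation $x_k$ belonging to $(g,v)$ is given by $r_k=p_k(B)^2r_0$. We speak of randomized CGS with parameter $\eta\in(0,1]$ if $v=\eta h$ and $g,h$ are independent standard Gaussian vectors.*

The polynomial $p_k$ is the BCG polynomial of $B$ for the shadow vector $B^Tg$. By (2.2), $x_k\in x_0+K_{2k-1}(A,r_0)$. This is the space searched by $2k$ steps of unpreconditioned GMRES.

Let $H_m^{(l)}=\det(\mu_{l+i+j})_{i,j=0}^{m-1}$. If $H_k^{(2)}\neq0$, then (2.3) has exactly one solution, and it is real. If $H_m^{(1)}H_m^{(2)}\ne0$ for $m=1,\dots,k$, then the CGS recurrence of section 6 reaches $r_k$ without breakdown [8, 17]. The next lemma is the usual genericity argument, compare [10].

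**Lemma 2.** *Fix $v$ with $\beta\ne0$. For $1\le m\le\nu$ and $l\ge0$, the determinant $H_m^{(l)}$ is a nonzero polynomial of degree $m$ in $g$. Hence randomized CGS almost surely runs without breakdown and ends with $r_\nu=0$.*

*Proof.* The vectors $B^lu,\dots,B^{l+m-1}u$ are independent. So there is a $g$ with $\mu_l=\dots=\mu_{l+m-2}=0$ and $\mu_{l+m-1}=1$, and then $H_m^{(l)}=\pm1$. For $k=\nu$ the normalized minimal polynomial of $u$ with respect to $B$ solves (2.3). □

From now on $k$ is fixed with $1\le k<\nu$. We call $(g,v)$ *regular* if $\beta H_k^{(2)}H_{k+1}^{(0)}\ne0$. For a regular pair write

$$p=p_k,\qquad y=p(B)^2u=\frac{r_k}{\|r_0\|},\qquad \phi=g^Ty .$$

By (2.3) and the formula for a Schur complement,

$$\phi=g^T\Pi(B)p(B)u=\frac{H_{k+1}^{(0)}}{H_k^{(2)}}\neq0\qquad\text{for all }\Pi\in\mathcal P_k. \tag{2.4}$$

We shall work with the rational functions

$$\begin{aligned}
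F(z)&=g^TB(zI-B)^{-1}u,\\
R(z)&=g^TB(zI-B)^{-1}p(B)u,\\
G(z)&=g^TB(zI-B)^{-1}y .
\end{aligned} \tag{2.5}$$

They satisfy $F(0)=-\mu_0$ and $R(0)=G(0)=-\phi$. All $O$-symbols refer to $z\to\infty$, where $B(zI-B)^{-1}=\sum_{j\ge1}z^{-j}B^j$. The following lemma records the familiar connection with Padé approximation.

**Lemma 3.** *Let $(g,v)$ be regular. There is a polynomial $w$ of degree less than $k$ such that*

$$R=pF-w=O(z^{-k-1}),\qquad G=pR. \tag{2.6}$$

*Conversely, let $q,\tilde w$ be polynomials with $\deg q\le k$ and $qF-\tilde w=O(z^{-k-1})$. Then $q=q(0)p$ and $qF-\tilde w=q(0)R$.*

*Proof.* The order of $R$ is a restatement of (2.3). For $\deg q\le k$, the matrix $(q(z)I-q(B))(zI-B)^{-1}$ is a polynomial in $z$ and $B$ of total degree less than $k$. Take $q=p$ and multiply by $g^TB$ from the left. Applying the result to $u$ gives $pF-R=w$. Applying it to $p(B)u$ gives $pR-G=0$, by (2.3).

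In the converse, $qF-\tilde w$ and $g^TB(zI-B)^{-1}q(B)u$ differ by a polynomial and vanish at infinity. They are therefore equal, and $q$ satisfies the equations (2.3). So does $q-q(0)p$, which has no constant term. It is zero because $H_k^{(2)}\ne0$. □

## 3. Rank-One Updates.

This section is deterministic. We investigate what happens when $v$ moves in the direction $g$. Put

$$Y(z)=A(zI-A)^{-1},\qquad \Delta(z)=1-v^TY(z)u .$$

Then $\Delta(0)=\beta$ and $\Delta(\infty)=1$. Since $B=A+Auv^T$ and $z(zI-A)^{-1}=I+Y$, the Sherman–Morrison formula gives

$$\Delta\,B(zI-B)^{-1}=\Delta\,Y+Yu\,v^T(I+Y). \tag{3.1}$$

In particular,

$$\Delta F=\beta\,g^TYu. \tag{3.2}$$

Let $v'=v+sg$ with $s\in\mathbb R$. A prime marks the quantities belonging to $(g,v')$ and never denotes a derivative. Note that $\mu_0'=\mu_0$ and $\beta'=\beta+s\mu_0$. We abbreviate

$$\xi=\frac{\phi-\mu_0}{\beta}.$$

**Theorem 4.** *Let $(g,v)$ and $(g,v')$ be regular. Then*

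$$\frac{\beta\,G'}{\phi'^2}-\frac{\beta'G}{\phi^2}=s\,\frac{RR'}{\phi\phi'}, \tag{3.3}$$

$$\phi=(1-s\xi)\,\phi',\qquad \xi=(1-s\xi)\,\xi'. \tag{3.4}$$

*Moreover, for every $\Pi\in\mathcal P_{2k+1}$,*

$$s\phi=\beta'\,\frac{g^T\Pi(B)y}{\phi}-\beta(1-s\xi)\,\frac{g^T\Pi(B')y'}{\phi'} . \tag{3.5}$$

*Proof.* Let $D=\Delta'/\Delta$. From $\Delta'=\Delta-s\,g^TYu$ and (3.2) we obtain

$$D=1-\frac{sF}{\beta},\qquad F'=\frac{\beta'F}{\beta D},\qquad D(0)=\frac{\beta'}\beta,\qquad D(\infty)=1 .$$

Define the polynomial $q=p-sw/\beta$. By (2.6),

$$q=Dp+\frac{sR}\beta,\qquad qF'-\frac{\beta'}{\beta}w=\frac{\beta'}{\beta D}\,(qF-Dw)=\frac{\beta'R}{\beta D}=O(z^{-k-1}).$$

Apply the converse part of lemma 3 to $(g,v')$. With $\theta=q(0)$ it yields

$$q=\theta p',\qquad \theta R'=\frac{\beta'R}{\beta D}.$$

At $z=0$ the second equation reads $\theta=\phi/\phi'$. Consequently

$$\theta G'=qR'=\Big(Dp+\frac{sR}{\beta}\Big)R'=\frac{\beta'G}{\beta\theta}+\frac{sRR'}{\beta}.$$

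Multiplication by $\beta/(\phi\phi')$ proves (3.3).

At $z=0$, equation (3.3) becomes

$$\frac{\beta'}{\phi}-\frac{\beta}{\phi'}=s. \tag{3.6}$$

Hence $\beta\phi/\phi'=\beta'-s\phi=\beta(1-s\xi)$, which is the first equation in (3.4). The second follows from

$$(1-s\xi)(\phi'-\mu_0)=\phi-\mu_0+s\xi\mu_0=\beta'\xi .$$

The right-hand side of (3.3) is $O(z^{-2k-2})$. Comparing coefficients at infinity gives

$$\frac{\beta'}{\phi^2}\,g^TB^jy-\frac{\beta}{\phi'^2}\,g^TB'^jy'=0,\qquad j=1,\dots,2k+1 .$$

For $j=0$ the same expression equals $s$, by (3.6). Combine these equations with the coefficients of $\Pi$ and multiply by $\phi$. In view of (3.4), this is (3.5). □

It is useful to compare (3.5) with the classical relation (2.4). There a free polynomial of degree $k$ acts on the BCG residual, whose size is unknown. In (3.5) a free polynomial of degree $2k+1$ acts on $y/\phi$ and $y'/\phi'$. We show next that these two vectors are of moderate size.

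## 4. Random Shadow Vectors.

The following lemma is a form of Kane's strong anticoncentration inequality [11, Lemma 9]. The rotation argument is his. We finish it with the standard proof of Kolmogorov's inequality for conjugate functions.

**Lemma 5.** *Let $H\ne0$ be a real polynomial of degree at most $d\ge1$, and let $g$ be a standard Gaussian vector. For $T>0$,*

$$\operatorname{Prob}\{\|\nabla H(g)\|>T|H(g)|\}\le\frac{6d}{T}. \tag{4.1}$$

*Proof.* Let $\tilde g$ be an independent copy of $g$, and let $f(\vartheta)=H(g\cos\vartheta+\tilde g\sin\vartheta)$. Almost surely $f$ is a nonzero trigonometric polynomial of degree at most $d$. With $\zeta=e^{i\vartheta}$ we can therefore write $|f|=c\prod_{j=1}^{2d}|1-\alpha_j\zeta|$, where $|\alpha_j|\le1$. Then

$$\frac{d}{d\vartheta}\log|f|=\operatorname{Im}W(\zeta),\qquad W(\zeta)=\frac12\sum_{j=1}^{2d}\frac{1+\alpha_j\zeta}{1-\alpha_j\zeta}.$$

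We have $W(0)=d$ and $\operatorname{Re}W\ge0$ in the unit disk. For $a>0$ the rational function $W/(W+a)$ is bounded in the disk, so it is analytic on the closed disk. Its real part is nonnegative, is at least $1/2$ where $|W|\ge a$, and has mean $d/(d+a)$ on the circle. Thus $|W|\ge a$ on a fraction of at most $2d/a$ of the circle.

The distribution of the pair $(g,\tilde g)$ is invariant under rotation by $\vartheta$. Averaging over $\vartheta$ gives

$$\operatorname{Prob}\{|\tilde g^T\nabla H(g)|\ge a|H(g)|\}\le\frac{2d}a .$$

For fixed $g$, we have $|\tilde g^T\nabla H(g)|\ge\frac23\|\nabla H(g)\|$ with probability at least $1/2$. Take $a=2T/3$. □

For randomized CGS we use theorem 4 with $s=\eta$, that is,

$$v=\eta h,\qquad v'=\eta(h+g).$$

The dimension $n$ is removed by a projection. Let $\mathcal K=K_{4k+1}(A,u)$ and $N=\dim\mathcal K\le4k+2$. Replace $g$ and $h$ by their orthogonal projections onto $\mathcal K$. By (2.2) and induction, this does not change $B^ju$, $B'^ju$, $\mu_j$ or $\mu_j'$ for $j\le4k+1$. Hence it does not change $\beta$, $p$, $\phi$, $y$, the vectors $\Pi(B)y$ with $\Pi\in\mathcal P_{2k+1}$, or their primed counterparts. *In lemma 6 and in the proofs of section 5, $g$ and $h$ denote these projections.* They are independent standard Gaussian vectors in $\mathcal K$.

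For $0<\delta<1$ set

$$t=\frac\delta9,\qquad \lambda=\Big(\frac{15}t\Big)^{1/6},\qquad L=2\lambda\sqrt N,\qquad T=\frac{17(2k+1)}t .$$

**Lemma 6.** *With probability at least $1-\delta$, both $(g,v)$ and $(g,v')$ are regular and*

$$\|g\|,\ \|h\|\le L/2,\qquad |g^Tu|,\ |h^Tu|\le\lambda, \tag{4.2}$$

$$|\beta|,\ |\beta'|\ge t, \tag{4.3}$$

$$\|y\|\le T|\phi|,\qquad \|y'\|\le T|\phi'|, \tag{4.4}$$

$$\eta|\xi|\le\|g\|/t. \tag{4.5}$$

*Proof.* Conditioned on $v$, the vector $g$ is standard Gaussian. Conditioned on $v'$, it is Gaussian with covariance $\frac12I$, because $g+h$ and $g-h$ are independent. By lemma 2 both pairs are almost surely regular. We show that each of the nine inequalities fails with probability at most $t$.

For (4.2) use Markov's inequality with $\mathbb E\|g\|^6=N(N+2)(N+4)\le15N^3$ and $\mathbb E(g^Tu)^6=15$, and likewise for $h$.

The variables $\beta$ and $\beta'$ are normal with mean one. Whatever the variance, such a density is at most $2/\sqrt{2\pi e}<1/2$ on $[-\frac12,\frac12]$. This gives (4.3).

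For (4.4) fix $v$, and differentiate $\phi=g^Tp(B)^2u$ with respect to $g$. Any variation of $p$ has degree at most $k$ and vanishes at zero. By (2.3) it does not contribute, so that

$$\nabla_g\phi=y .$$

Now (2.4) gives

$$\frac{\|y\|}{|\phi|}\le\frac{\|\nabla_g H_{k+1}^{(0)}\|}{|H_{k+1}^{(0)}|}+\frac{\|\nabla_g H_k^{(2)}\|}{|H_k^{(2)}|}.$$

By lemma 5 this exceeds $T$ with probability at most $12(2k+1)/T\le t$. For the primed inequality fix $v'$ instead. Then $g$ is a constant vector plus $1/\sqrt2$ times a standard Gaussian vector. The same argument gives the probability bound $12\sqrt2\,(2k+1)/T\le t$.

For (4.5) fix $g$ and the component of $h$ orthogonal to $g$. Then $v$ varies on a line $v_0+\tau g$, where $\tau$ is normal with standard deviation $\eta/\|g\|$. For almost every such line almost all of its points are regular, and we choose $v_0$ to be one of them. Let $\xi_0$ belong to $(g,v_0)$. By (3.4), either $\xi=0$ at all regular points of the line, or $1/\xi=1/\xi_0-\tau$ at all of them. So (4.5) can fail only if $\tau$ lies in a fixed interval of length $2\eta t/\|g\|$. This has probability at most $2t/\sqrt{2\pi}\le t$. □

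On the event of lemma 6 we also have

$$\|v\|,\ \|v'\|\le\eta L,\qquad |\beta|,\ |\beta'|\le3\lambda,\qquad |1-\eta\xi|\le L/t. \tag{4.6}$$

## 5. Minimization Properties.

Throughout this section $A$ is any real nonsingular matrix, $1\le k<\nu$ and $0<\delta<1$. The vector $r_k$ is the residual of randomized CGS with parameter $\eta\in(0,1]$. All results are proved on the event of lemma 6, so they hold simultaneously. To cover all steps at once, replace $\delta$ by $\delta/(2k^2)$ in step $k$.

Let $r_k'=p'(B')^2r_0$ be the residual for the preconditioner $P'=I+\eta u(h+g)^T$. Define the doubled quantities

$$\hat A=\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad \hat B=\begin{pmatrix}AP&0\\0&AP'\end{pmatrix},\qquad \hat y=\frac1{\sqrt2}\begin{pmatrix}r_k/\|r_k\|\\ r_k'/\|r_k'\|\end{pmatrix}.$$

**Theorem 7.** *With probability at least $1-\delta$,*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^3}{\eta\delta^4}\min_{\Pi\in\mathcal P_{2k+1}}\|\Pi(\hat B)\hat y\|\le\frac{Ck^3}{\eta\delta^4}\,\psi_{2k+1}(\hat B) \tag{5.1}$$

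*and*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^{3/2}}{\eta\delta^3}. \tag{5.2}$$

*On the same event, (5.1) also holds with $\hat B$ replaced by $\hat A(I+U)$, for some matrix $U$ of rank at most two with $\|U\|\le C\eta\sqrt{k/\delta}$.*

*Proof.* Insert (4.2), (4.4) and (4.6) into (3.5) with $s=\eta$. For every $\Pi\in\mathcal P_{2k+1}$,

$$\eta|\phi|\le\frac{3\lambda L^2T}{t}\left(\frac{\|\Pi(B)y\|}{\|y\|}+\frac{\|\Pi(B')y'\|}{\|y'\|}\right)\le\frac{6\lambda L^2T}{t}\,\|\Pi(\hat B)\hat y\| .$$

Since $\|r_k\|/\|r_0\|=\|y\|\le T|\phi|$, we get

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{6\lambda L^2T^2}{\eta t}\,\|\Pi(\hat B)\hat y\|\le\frac{Ck^3}{\eta\delta^{7/2}}\,\|\Pi(\hat B)\hat y\|. \tag{5.3}$$

The vector $\Pi(\hat B)\hat y$ is the same for the original and for the projected $g,h$, and $\|\hat y\|=1$. So (5.1) holds for both versions of $\hat B$. The projected version is $\hat A(I+U)$ with $U=\operatorname{diag}(uv^T,uv'^T)$ and $\|U\|\le\eta L$.

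Finally, (4.2), (4.5) and (4.6) give

$$|\phi|=|\mu_0+\beta\xi|\le\lambda+\frac{3\lambda L}{\eta t}.$$

Multiplication by $T$ proves (5.2). □

Estimate (5.1) is a minimization property in a step-dependent seminorm, of the kind sought in [20]. Let $\hat r_0$ consist of two copies of $r_0$, and put

$$M_k=\frac1{\sqrt2}\operatorname{diag}\Big(\frac{p(B)^2}{\|r_k\|},\ \frac{p'(B')^2}{\|r_k'\|}\Big),\qquad Z_k=M_k^TM_k .$$

As $M_k$ commutes with $\hat B$, the minimum in (5.1) equals $\min_\Pi\|\Pi(\hat B)\hat r_0\|_{Z_k}$, where $\|x\|_{Z_k}^2=x^TZ_kx$. The left-hand side of (5.1), however, is Euclidean, and the last bound in (5.1) does not involve $Z_k$. The doubling cannot simply be dropped, since $\psi_{2k+1}(B)=0$ for $2k+1\ge n$, whereas $r_k\ne0$ for $k<\nu$.

Every a priori estimate for GMRES that applies to $\hat B$ now carries over to CGS. As an illustration we transfer a superlinear bound of Moret's type [12].

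**Corollary 8.** *Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $I-A^{-1}$. With probability at least $1-\delta$,*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^4}{\eta\delta^6}\,(1+\sigma_1)^2\prod_{j=1}^{k-1}\sigma_j^2 . \tag{5.4}$$

*Proof.* Let $J=I-\hat B^{-1}$ and $a_j=\hat B^j\hat y$. By (5.3) the minimum in (5.1) is positive, so $a_0,\dots,a_{2k}$ are independent. Since $Ja_j=a_j-a_{j-1}$,

$$\min_{\Pi\in\mathcal P_{2k}}\|\Pi(\hat B)\hat y\|=\frac{\operatorname{vol}(a_0,a_1,\dots,a_{2k})}{\operatorname{vol}(a_1,\dots,a_{2k})}=\frac{\operatorname{vol}(a_0,Ja_1,\dots,Ja_{2k})}{\operatorname{vol}(a_1,\dots,a_{2k})}.$$

This is at most the product of the $2k$ largest singular values of $J$.

We have $B^{-1}=A^{-1}-uv^TA^{-1}/\beta$, and likewise for $B'$. Hence $J$ differs from $I-\hat A^{-1}$ by a matrix of rank at most two, and $\|J\|\le2L(1+\sigma_1)/t$. By Weyl's inequalities the product is at most $\|J\|^2\sigma_1^2\cdots\sigma_{k-1}^2$. Insert this into (5.3). □

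If $\eta$ is not small, then $\hat B$ can have eigenvalues far from those of $A$. The next theorem shows that they do not affect the convergence factor.

**Theorem 9.** *Let*

$$\omega(z)=\|A(zI-A)^{-1}\|\,\big(1+\eta\|A(zI-A)^{-1}\|\big)^2 .$$

*With probability at least $1-\delta$,*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^4}{\eta\delta^5}\ \max_{z\in\partial\Omega}\ \omega(z)\,|\Pi(z)|^{(2k+2)/m} \tag{5.5}$$

*holds simultaneously for all $m\ge1$, all $\Pi\in\mathcal P_m$, and all compact sets $\Omega\subset\mathbb C\setminus\{0\}$ whose interior contains the spectrum of $A$.*

*Proof.* Consider the rational function

$$E=\frac{\eta\,\Delta\Delta'RR'}{\beta\beta'\phi'} .$$

It satisfies $E(0)=\eta\phi$ and $E=O(z^{-2k-2})$. Multiply (3.3) by $\phi\Delta\Delta'/(\beta\beta')$ and use (3.4). This gives

$$E=\frac{1-\eta\xi}{\beta'}\,\Delta\,\frac{\Delta'G'}{\phi'}-\frac1\beta\,\Delta'\,\frac{\Delta G}{\phi}. \tag{5.6}$$

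By (3.1),

$$\Delta G=\Delta\,g^TYy+(g^TYu)\,v^T(I+Y)y,$$

and the same formula holds with primes. Thus all poles of $E$ are eigenvalues of $A$.

From (4.2), (4.6), $L\ge1$ and $\eta\le1$ we obtain

$$|\Delta|\le L(1+\eta\|Y\|),\qquad |\Delta G|\le2L^2\|Y\|(1+\eta\|Y\|)\,\|y\|,$$

again also with primes. Together with (4.3), (4.4) and (4.6), equation (5.6) yields

$$|E(z)|\le\frac{4L^4T}{t^2}\,\omega(z)$$

at every $z$ outside the spectrum of $A$.

The function $E^m\Pi^{2k+2}$ is analytic on the closure of the complement of $\Omega$, including the point at infinity. By the maximum principle,

$$\eta|\phi|=|E(0)|\le\frac{4L^4T}{t^2}\max_{z\in\partial\Omega}\omega(z)\,|\Pi(z)|^{(2k+2)/m}.$$

It remains to use $\|y\|\le T|\phi|$ and $L^4T^2/t^2\le Ck^4/\delta^5$. □

**Corollary 10.** *With probability at least $1-\delta$, for all $0<\varepsilon<1/\kappa(A)$,*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{Ck^4}{\delta^5}\ \frac{(\varepsilon+\eta)^2}{\eta\,\varepsilon^3}\ \gamma(\Lambda_\varepsilon)^{2k+2}. \tag{5.7}$$

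*Proof.* The set $\Lambda_\varepsilon$ is admissible in theorem 9, and $\|Y\|\le1/\varepsilon$ on its boundary. Take the infimum over $m$ and $\Pi$ in (5.5). □

This proves (1.6). By definition, $\gamma(\Lambda_\varepsilon)^m$ is never larger than the min-max value in (1.3). Counted in matrix-vector products, (5.7) therefore loses nothing against (1.3) except in the prefactor. The power $\varepsilon^{-1}$ in (1.3) becomes $\varepsilon^{-3}$ for $\eta=1$, and $\varepsilon^{-2}$ for $\eta=\varepsilon$.

## 6. Algorithmic Considerations.

Definition 1 is realized by Sonneveld's recurrence [17] with right-hand preconditioning.

**Algorithm I**

*Choose $x_0$ and $\eta\in(0,1]$. Draw independent standard Gaussian vectors $g,h$. Set*

$$r_0=Ax_0-b,\qquad P=I+\eta\,\frac{r_0h^T}{\|r_0\|},\qquad r^*=P^TA^Tg,\qquad c_0=d_0=r_0 .$$

*For $j\ge0$, as long as $r_j\ne0$, compute*

$$\begin{aligned}
\alpha_j&=\frac{r^{*T}r_j}{r^{*T}APd_j}, & q_j&=c_j-\alpha_jAPd_j,\\
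x_{j+1}&=x_j-\alpha_jP(c_j+q_j), & r_{j+1}&=r_j-\alpha_jAP(c_j+q_j),\\
\rho_j&=\frac{r^{*T}r_{j+1}}{r^{*T}r_j}, & c_{j+1}&=r_{j+1}+\rho_jq_j,\\
d_{j+1}&=c_{j+1}+\rho_j(q_j+\rho_jd_j).
\end{aligned}$$

Compared with plain CGS, the preconditioner costs two stored vectors, and two inner products and two vector updates per step. The number of stored scalars is bounded as well.

The single product with $A^T$ can be avoided. Since $r^{*T}x=g^TBx$, it suffices to carry $Br_j$, $Bc_j$ and $Bd_j$ along. The two products of each step are then $B(Bd_j)$ and $Br_{j+1}$.

The estimates allow for peaks in the residual norm, because they depend polynomially on $1/\delta$. Schönauer's minimal residual smoothing [16], as used in [20], produces residuals of norm at most $\min_{j\le k}\|r_j\|$. The smoothed sequence is monotone and inherits all upper bounds of section 5.

## 7. An Example.

A random shadow vector alone does not suffice for (5.2) or (5.5). Let $S\in\mathbb R^{m\times m}$ be zero except for the subdiagonal $(0.9,\dots,0.9,900)$, and let

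$$A=\begin{pmatrix}I+S&0\\0&-I+S\end{pmatrix},\qquad r_0=\begin{pmatrix}e_1\\e_1\end{pmatrix},\qquad n=\nu=2m. \tag{7.1}$$

A diagonal similarity with condition number $1000$ turns the entry $900$ into $0.9$. Hence $\|A\|\le901$ and $\|A^{-1}\|\le10^4$.

Let $\Omega$ be the union of the disks $|z\mp1|\le0.95$. On $\partial\Omega$ we have $\|(zI-A)^{-1}\|\le2\cdot10^4$. By Runge's theorem $1/z$ is a uniform limit of polynomials on $\Omega$, so $\gamma(\Omega)<1$. For $\eta=1$, theorem 9 gives

$$\|r_k\|\le Ck^4\delta^{-5}\,\gamma(\Omega)^{2k+2}\,\|r_0\|$$

with probability at least $1-\delta$, uniformly in $m$. In particular, the residual in step $2m-1$ is exponentially small. Without the update it is exponentially large.

**Theorem 11.** *For the system (7.1) let $P=I$, let $g$ be standard Gaussian, and let $k=2m-1$. If $m$ is sufficiently large, then with probability at least $0.99$,*

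$$\|\Pi(A)p_k(A)r_0\|\ge\frac1{12m}\Big(\frac{16}{15}\Big)^m\qquad\text{for all }\Pi\in\mathcal P_k. \tag{7.2}$$

*Proof.* We use section 2 with $v=0$ and, by homogeneity, with $r_0$ in place of $u$. Let $\chi(z)=(z^2-1)^m$ and

$$f(z)=g^T(zI-A)^{-1}r_0=\sum_{j=1}^m a_j\Big(\frac{g_j}{(z-1)^j}+\frac{g_{m+j}}{(z+1)^j}\Big),$$

where $a_j=0.9^{j-1}$ for $j<m$ and $a_m=1000\cdot0.9^{m-1}$.

We first bound $f$ from below. On the disk $|z-1|\le\frac23$, the function $0.9^{1-m}(z-1)^mf(z)$ differs from $1000g_m$ by at most

$$X=\sum_{j<m}|g_j|\Big(\frac{20}{27}\Big)^{m-j}+\Big(\frac{20}{27}\Big)^{m-1}\sum_{j=1}^ma_j|g_{m+j}|\Big(\frac34\Big)^j .$$

The variable $X$ is independent of $g_m$, and $\mathbb EX\le3$ for large $m$. Therefore $1000|g_m|\ge X+1$ except with probability at most $0.004$. The same argument applies at $-1$. Also $\|g\|\le m$ except with probability at most $2/m$. For large $m$ these three events occur together with probability at least $0.99$.

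In that case $\chi f$ has no zero in the disks $|z\mp1|\le\frac23$. On their boundary $\Gamma$,

$$|\chi^2f|\ge\Big(\frac43\Big)^{2m}\Big(\frac23\Big)^m0.9^{m}=\Big(\frac{16}{15}\Big)^m. \tag{7.3}$$

Next we compute $\phi$. The function $\chi R$ is a polynomial, and it is bounded because $R=O(z^{-2m})$. Thus $R=-\phi\chi(0)/\chi$. Since $F=zf-\mu_0$, it follows from (2.6) that $zpf+\phi\chi(0)/\chi$ is a polynomial. Dividing by $z^2\chi f$, we see that

$$\frac{p}{z\chi}+\frac{\phi\,\chi(0)}{z^2\chi^2f}$$

is analytic on both disks. The first term is $O(z^{-2})$. Its only pole outside the disks is $z=0$, with residue $1/\chi(0)$. As $\chi(0)^2=1$, integration over $\Gamma$ gives

$$1=\frac{\phi}{2\pi i}\int_\Gamma\frac{dz}{z^2\chi^2f}.$$

The length of $\Gamma$ is $8\pi/3$, and $|z|\ge\frac13$ on $\Gamma$. By (7.3) we obtain $|\phi|\ge\frac1{12}(16/15)^m$. Finally, (2.4) gives $|\phi|\le\|g\|\,\|\Pi(A)p(A)r_0\|$ for all $\Pi\in\mathcal P_k$. □

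Theorem 11 covers BCG ($\Pi=1$), CGS ($\Pi=p_k$), and every other product method with this shadow vector, including BiCGSTAB. No choice of a second polynomial factor of degree at most $k$ can replace the rank-one update.

## 8. Outlook.

The analysis is for exact arithmetic, and no numerical tests are reported. Estimate (5.2) excludes exponentially large intermediate residuals, a known source of lost accuracy in CGS, but it is not a rounding error analysis. The powers of $k$ and $\delta$ have not been optimized.

Two questions remain. The first is whether $\psi_{2k+1}(\hat B)$ in (5.1) can be replaced by $\psi_k(B)$. The second is what the update does for BCG itself. Our argument uses the squaring in an essential way, because it is the CGS residual that is the gradient of $\phi$.

## 9. Conclusion.

With a random shadow vector and one random rank-one preconditioner, CGS has a minimization property for every real nonsingular matrix. In exact arithmetic and with high probability, its Euclidean residual is bounded by worst-case GMRES for a doubled preconditioned matrix. For an update of fixed size, the loss is a factor polynomial in the step number. The method also attains the convergence factor of every pseudospectrum of the original matrix that excludes the origin. In this worst-case sense, low-rank preconditioning brings a short recurrence close to GMRES, as was hoped for in [20].
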